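# A short proof for the inverse maximum flow problem under the $l_\infty$ norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible flow is given in a network with $n$ nodes, $m$ arcs and finite real capacities. The capacities must be changed, within prescribed limits, so that this flow becomes maximum and the largest change is as small as possible. Deaconu proved that the problem can be solved in $O(m\log n)$ time. We give a short proof that starts from the definition of a flow. A single classical greedy search meets both a cut, which gives a solution, and a path, which shows that no cheaper solution exists. The proof also covers modifiable lower bounds and the inverse minimum flow problem.

**Keywords.** Inverse combinatorial optimization, maximum flow, bottleneck path.

**Mathematics Subject Classification.** 90C27, 90C35, 68R10.

## 1. Introduction

In the inverse maximum flow problem, a flow is given and one looks for the nearest capacities under which it is maximum. Yang *et al.* [12] solved the problem for the $l_1$ norm by a minimum cut computation in an auxiliary network, where some arcs have infinite capacity. Liu and Zhang [8] treated weighted Hamming distances, including those of bottleneck type. Güler and Hamacher [7] gave a greedy algorithm for the $l_\infty$ capacity inverse problem for minimum cost flows.

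The inverse maximum flow problem under the $l_\infty$ norm (denoted IMF∞) was solved by Deaconu [1]. His main result [1, Ths. 3.1 and 3.2] is an $O(m\log n)$ algorithm that finds an optimal solution or reports that there is no solution. His argument classifies the arcs that are useless to change and proves an existence criterion, using compactness. It then sorts the remaining arcs and follows four sets through an interrupted graph search.

Two shorter routes are available from the literature.

- The *threshold method* (see [2]) was applied to the generalized flow version of the problem by Tayyebi and Deaconu [11]. One shows that solvability within a budget is monotone and that the optimum lies in a list of candidate values. One then sorts the list and runs a binary search, testing each budget by the augmenting path theorem [3].
- A *reduction to a bottleneck path* needs three results: the max-flow min-cut theorem [3], the duality between bottleneck cuts and bottleneck paths [2, 5], and the correctness of a bottleneck path algorithm.

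The proof given here needs none of these steps. About flows it uses only two immediate facts, both proved below: a flow that can be pushed along a path is not maximum, and a flow that fills a cut is maximum. About the search it uses only that the search grows a tree and always takes the most expensive way out. Existence, feasibility and optimality of the solution are obtained together. Opposite and parallel arcs need no special treatment.

The ingredients are classical. The search is the labelling procedure of Ford and Fulkerson [3], run in the greedy order known from the maximum capacity path problem of Pollack [9]. Its form as a growing cut is described in the survey [10, Sect. 2], where it is attributed to Listrovio and Khrin. Matching a path with a cut is the idea behind [2, 5], and infinite values for forbidden changes appear in [12]. What this note adds is the observation that this one search, applied directly to the inverse problem, is the whole proof.

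Section 2 states the problem and the two facts about flows. Section 3 gives the algorithm and its proof, and also shows that the particular vector computed in [1] is optimal. Section 4 contains an example. Section 5 treats lower bounds and minimum flows.

## 2. The IMF∞ problem

Let $G=(N,A,c,s,t)$ be a directed network with $n$ nodes, $m$ arcs, finite capacities $c\ge 0$, source $s$ and sink $t\neq s$. For the time bounds we assume that no node is isolated and that arithmetic operations and comparisons take constant time.

A *feasible flow* is a vector $g$ with $0\le g\le c$ whose inflow equals its outflow at every node other than $s$ and $t$. Its value $v(g)$ is the net outflow of $s$. A *cut* is a set $S\subseteq N$ with $s\in S$ and $t\notin S$.

A feasible flow $f$ and finite vectors $\alpha\geq 0$ and $0\le\delta\le c$ are given. IMF∞ is the problem

$$
\begin{cases}
\min\ \|c-\bar c\|_\infty\\
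f \text{ is a maximum flow for the capacities } \bar c\\
c-\delta\le \bar c\le c+\alpha .
\end{cases}\tag{1}
$$

A vector $\bar c$ satisfying the two constraints is a *solution*, and $\|c-\bar c\|_\infty$ is its *cost*. In particular, a solution satisfies $f\le\bar c$.

Each arc $a$ from $x$ to $y$ gives two *links*: a forward link $a^+$ from $x$ to $y$ and a backward link $a^-$ from $y$ to $x$. Under capacities $\bar c$, the link $a^+$ is *closed* if $f(a)=\bar c(a)$, and $a^-$ is *closed* if $f(a)=0$. The *price* of a link is the change needed to close it, or $\infty$ if that change is not allowed:

$$
p(a^+)=\begin{cases}c(a)-f(a), & \text{if } c(a)-f(a)\le\delta(a)\\ \infty, & \text{otherwise,}\end{cases}
\qquad
p(a^-)=\begin{cases}0, & \text{if } f(a)=0\\ \infty, & \text{otherwise.}\end{cases}\tag{2}
$$

To *close* a set $F$ of links of finite price means to replace $c(a)$ by $f(a)$ for every $a^+\in F$, keeping all other capacities. The backward links of $F$ are closed already.

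**Lemma 2.1** (paths and cuts)**.** *Let $0\le d\le\infty$.*

(a) *If there is a path from $s$ to $t$ made of links of price at least $d$, then every solution costs at least $d$. For $d=\infty$ this means that there is no solution.*

(b) *Let $d<\infty$, and let $F$ be a set of links of price at most $d$ that contains all links leaving some cut $S$. Then closing $F$ gives a solution of cost at most $d$.*

*Proof.* (a) Take the path without repeated nodes. Suppose that a solution leaves all its links open. Add a small $\varepsilon>0$ to $f$ on the arcs traversed forward and subtract $\varepsilon$ on those traversed backward. The result is a feasible flow of value $v(f)+\varepsilon$, a contradiction. So the solution closes a link $e$ of the path, and by (2) it costs at least $p(e)\ge d$.

(b) By (2), the new capacities respect the limits in (1) and differ from $c$ by at most $d$. The flow $f$ remains feasible. For any feasible flow $g$, summing the net outflows of the nodes of $S$ gives

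$$
v(g)=\sum_{a\text{ leaves }S} g(a)-\sum_{a\text{ enters }S} g(a).
$$

All links leaving $S$ are closed, so $f$ is at its upper bound on every arc of the first sum and at its lower bound on every arc of the second. Hence $v(g)\le v(f)$. □

The lemma gives the existence criterion of [1, Th. 2.1] at once. Our algorithm does not depend on it.

**Theorem 2.2** (existence of a solution)**.** *IMF∞ has a solution if and only if no path from $s$ to $t$ consists of links of infinite price. This can be tested in $O(m)$ time.*

*Proof.* One graph search finds the set $S$ of nodes reachable from $s$ by links of infinite price. If $t\in S$, apply Lemma 2.1(a). Otherwise $S$ is a cut, the links leaving it have finite prices, and Lemma 2.1(b) applies. □

Theorem 3.1 will show that an optimal solution exists whenever a solution does.

## 3. Algorithm for IMF∞

Add an arc from $s$ to $t$ with $c=f=\alpha=\delta=0$. This does not change the problem, and it ensures that some link leaves every cut. The algorithm is:

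```
S := {s};  d := ∞;
While t ∉ S do
   Choose a link e of largest price among the links leaving S;
   Add the head of e to S;
   d := min{d, p(e)};
endwhile;
If d = ∞ then report that there is no solution;
else obtain c* by closing all links of price at most d.
```

**Theorem 3.1** (correctness)**.** *If the algorithm ends with $d=\infty$, then IMF∞ has no solution. Otherwise $c^*$ is an optimal solution and $\|c-c^*\|_\infty=d$.*

*Proof.* Each chosen link leads from $S$ to a new node. So the loop ends, and the chosen links contain a path from $s$ to $t$. Their prices are at least $d$. By Lemma 2.1(a), every solution costs at least $d$, and there is none if $d=\infty$.

If $d<\infty$, consider a step at which the chosen link had price $d$. No link leaving the cut $S$ of that step had a larger price. By Lemma 2.1(b), $c^*$ is a solution of cost at most $d$. □

**Theorem 3.2** (complexity)**.** *The algorithm can be implemented in $O(m\log n)$ time.*

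*Proof.* Keep in a binary heap the nodes outside $S$ that receive a link from $S$. The key of a node is the largest price of such a link. A step removes a node of largest key, and this key is $p(e)$. When a node enters $S$, its outgoing links are scanned once, and each causes at most one insertion or key increase. In total there are at most $n-1$ removals and $O(m)$ other heap operations, each taking $O(\log n)$ time. The prices and $c^*$ are computed in $O(m)$ time. □

This completes the proof of the main result. In a Fibonacci heap [4], insertions and key increases take $O(1)$ amortized time and removals take $O(\log n)$, so the same count also gives $O(m+n\log n)$.

The theorems of [1] are phrased for one particular algorithm, on networks without parallel arcs. Lemma 2.1 proves them in that form too. In our notation, that algorithm works as follows.

Let $\widetilde A$ be the set of pairs $(x,y)$ such that a link of infinite price goes from $x$ to $y$. The other arcs of the residual network of [1] are the arcs $a\in A\setminus\widetilde A$ with $p(a^+)>0$, and their residual capacity is $p(a^+)$. They are sorted as $a_1,\dots,a_k$ by nonincreasing price. Let $W_i$ be the set of nodes reachable from $s$ through $\widetilde A\cup\{a_1,\dots,a_i\}$. The algorithm looks for the least $j$ with $t\in W_j$.

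- If $j=0$, it reports that there is no solution.
- If $j\ge1$, it closes $a_j^+,\dots,a_k^+$ and puts $d=p(a_j^+)$.
- If there is no such $j$, it returns $c$. In this case we put $d=0$.

**Theorem 3.3** (the algorithm of [1])**.** *On a network without parallel arcs, this algorithm correctly reports that there is no solution or returns an optimal solution, of cost $d$. It takes $O(m\log n)$ time.*

*Proof.* The case $j=0$ is Theorem 2.2. Let $j\geq 1$. The path that puts $t$ in $W_j$ has prices at least $d$. Every link leaving the cut $W_{j-1}$ is one of $a_j^+,\dots,a_k^+$, or has price $0$ and is closed already. The two parts of Lemma 2.1 now give the claim. If $j$ does not exist, all links leaving the cut $W_k$ have price $0$, so $c$ is a solution.

Sorting takes $O(m\log n)$ time because $m\le n^2$. If $a_i$ does not leave $W_{i-1}$, then $W_i=W_{i-1}$. Otherwise the search is resumed through $a_i$. An arc whose head has been reached is never needed again, so each arc is scanned at most once and the searches take $O(m)$ time in total. □

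## 4. Numerical example

Take $N=\{1,\dots,5\}$, $s=1$, $t=5$ and the data below, for which $v(f)=5$. All six arcs carry flow, so their backward links have price $\infty$.

| arc $a$ | (1,2) | (1,3) | (3,2) | (2,4) | (3,5) | (4,5) |
|---|---|---|---|---|---|---|
| $c(a)$ | 9 | 4 | 2 | 7 | 2 | 9 |
| $f(a)$ | 3 | 2 | 1 | 4 | 1 | 4 |
| $\delta(a)$ | 2 | 4 | 1 | 5 | 2 | 6 |
| $p(a^+)$ | ∞ | 2 | 1 | 3 | 1 | 5 |

The steps of the **while** loop are:

1. $S=\{1\}$. The link $1\to2$, of price $\infty$, is chosen.
2. $S=\{1,2\}$. The backward link $2\to3$, of price $\infty$, is chosen.
3. $S=\{1,2,3\}$. The link $2\to4$, of price $3$, is chosen, and $d$ becomes $3$.
4. $S=\{1,2,3,4\}$. The link $4\to5$, of price $5$, is chosen, and $d$ remains $3$.

The output is $c^*=(9,2,1,4,1,9)$. The cut $\{1,2,3\}$ now has capacity $4+1=v(f)$. The path $1\to2\to4\to5$ has prices $\infty,3,5$, so no solution costs less than $3$.

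## 5. The case of modifiable lower and upper bounds

Suppose now that feasible flows must satisfy $l\le g\le c$, where $l\ge0$, and that finite limits $\beta\ge0$ and $0\le\gamma\le l$ on the change of $l$ are also given. The problem IMF∞2 of [1] is

$$
\begin{cases}
\min\ \max\{\|l-\bar l\|_\infty,\ \|c-\bar c\|_\infty\}\\
f \text{ is a maximum flow for the bounds } \bar l,\ \bar c\\
l-\gamma\le\bar l\le l+\beta,\qquad c-\delta\le\bar c\le c+\alpha .
\end{cases}\tag{3}
$$

The condition $\bar l\le\bar c$ follows from the feasibility of $f$. The inverse minimum flow problem (denoted ImF∞) is (3) with "minimum flow" in place of "maximum flow". As in [1], flow values may be negative.

Only the backward links have to be redefined. The link $a^-$ is now closed if $f(a)=\bar l(a)$, and closing it means replacing $l(a)$ by $f(a)$. Its price is

$$
p(a^-)=\begin{cases}f(a)-l(a), & \text{if } f(a)-l(a)\le\beta(a)\\ \infty, & \text{otherwise.}\end{cases}\tag{4}
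$$

All data on the added arc are again $0$.

**Theorem 5.1** (two bounds and minimum flows)**.** *With these definitions, the algorithm of Theorem 3.1 finds an optimal solution of IMF∞2, or correctly reports that there is no solution, in $O(m\log n)$ time. The criterion of Theorem 2.2 remains valid. With $s$ and $t$ exchanged, the same statements hold for ImF∞.*

*Proof.* By (2) and (4), a solution that closes a link $e$ still costs at least $p(e)$, and flow can still be pushed along open links. This gives Lemma 2.1(a).

Closing links of price at most $d<\infty$ produces bounds with $l\le\bar l\le f\le\bar c\le c$. They respect the limits in (3) and cost at most $d$. A closed link still holds $f$ at the corresponding bound. This gives Lemma 2.1(b).

The proofs of Theorems 2.2, 3.1 and 3.2 use nothing else about flows, so they apply unchanged. Finally, exchanging $s$ and $t$ keeps the set of feasible flows and negates their values. It therefore turns ImF∞ into IMF∞2. □

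## 6. Conclusion

The $O(m\log n)$ theorem for IMF∞, and its versions for two bounds and for minimum flows, follow from one greedy search. The cheapest link chosen by the search is a most expensive link of a cut, and no link on the path found is cheaper. Its price is therefore the optimal cost, with $\infty$ meaning that there is no solution.

By Lemma 2.1(a), no path from $s$ to $t$ has all its prices above $d$. So $d$ is the maximum, over these paths, of the smallest price on the path. Any bottleneck path algorithm, such as that of Gabow and Tarjan [6], can thus replace the loop.
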